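# The exact range of the reproduction number in meta-population models with general mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Poghotanyan, Feng, Glasser and Hill (2018) showed that the effective reproduction number $\mathcal R_v$ of a meta-population lies between its values under proportionate and isolated mixing, provided that the inverse of the mixing matrix has no positive off-diagonal entry. Without this hypothesis their lower bound is false. We determine the exact range of $\mathcal R_v$ over all mixing matrices with balanced contacts, for any number $n$ of sub-populations and any prescribed minimum fractions $\epsilon_i<1$ of within-group contacts. The lower endpoint is located by a single scalar equation, whose left side is evaluated by an $n$-step rational recursion. Previously, an explicit sharp bound was available for two sub-populations. When no sub-population is fully vaccinated, we construct a minimizing matrix. In that case we also give an exact variational bound for mixing that is arbitrary only in a fraction $\tau$ of the unreserved contacts; the choice $\tau=0$ contains the 2018 theorem. Finally, we bound the optimal reproduction number for a given vaccine supply under every mixing matrix. These bounds are attained if one sub-population may be divided in two.

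**Keywords** Meta-population model; Reproduction number; Disassortative mixing; Convex order; Vaccination strategy

## 1 Introduction

Surveys often reveal how many contacts the members of a sub-population make, but not with whom. It is then important to know how much the reproduction number can vary with the unobserved mixing.

Let $\mathcal R_{vi}$ be the effective reproduction number of sub-population $i$, and $\omega_i$ its share of all contacts. Poghotanyan et al. (2018, Theorem 4.1) proved that

$$\sum_{i=1}^n\omega_i\mathcal R_{vi}\le \mathcal R_v\le\max_i\mathcal R_{vi}\tag{1.1}$$

if the mixing matrix $C$ is irreducible and invertible and $C^{-1}$ has no positive off-diagonal entry. It is in fact enough that $C$ have no negative eigenvalue. This goes back to Friedland and Karlin (1975), and also follows from the convexity theorems of Cairns (1989) and Delmas et al. (2021). Disassortative mixing, such as heterosexual contact, is excluded.

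For arbitrary mixing with balanced contacts, and positive $\mathcal R_{vi}$, two weaker lower bounds are known:

$$\mathcal R_v\ge\prod_i\mathcal R_{vi}^{\,\omega_i},\qquad \mathcal R_v\ge\left(\frac{\sum_i\omega_i\mathcal R_{vi}}{\sum_i\omega_i/\mathcal R_{vi}}\right)^{1/2}.\tag{1.2}$$

The first is due to Friedland and Karlin (1975). The second is the root-mean-square bound of Bizzotto et al. (2026, Theorem 3.2), familiar for graphs from Hofmeister (1988). Bizzotto et al. note that their bound is not sharp. They find the sharp bound for two types and offer a numerical procedure for more. Independently, Ben-Shimon et al. (2026, Theorem 1.4) minimize the spectral radius of symmetric nonnegative matrices with two distinct row sums.

Here we solve the problem for every $n$, and allow each sub-population to reserve a fraction of its contacts for itself. The smallest reproduction number is obtained from the scalar equation $-Y'=|Y|+m(t)$, where $m$ is a step function read off from the data (Theorem 3.2). The bounds (1.2) turn out to belong to a family of means whose maximum is the sharp bound, and they are sharp only when the $\log\mathcal R_{vi}$ are symmetrically distributed (Theorem 3.3). Theorem 4.4 joins the new bound to (1.1) by a one-parameter family of sharp bounds. Theorems 3.3 and 4.4 assume that no sub-population is fully vaccinated.

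Section 2 sets out the problem, and Sect. 3 states the results for arbitrary mixing. Section 4 treats partly assortative mixing and optimal vaccination, and Sect. 5 is a discussion. The results of Sect. 3 are proved in the Appendix.

## 2 Description of the problem

We use the model of Poghotanyan et al. (2018):

$$
\begin{aligned}
S_i'&=(1-p_i)\theta N_i-(\lambda_i+\theta)S_i, & I_i'&=\lambda_iS_i-(\gamma+\theta)I_i,\\
R_i'&=p_i\theta N_i+\gamma I_i-\theta R_i, & \lambda_i&=\beta a_i\sum_{j}c_{ij}I_j/N_j .
\end{aligned}
$$

Sub-population $i$ has size $N_i>0$, contact rate $a_i>0$ and vaccine coverage $p_i\in[0,1]$. The positive constants $\beta$, $\gamma$ and $\theta$ are the transmission probability, recovery rate and turnover rate. Put

$$N=\sum_iN_i,\quad\omega_i=\frac{a_iN_i}{\sum_ja_jN_j},\quad \mathcal R_{0i}=\frac{\beta a_i}{\gamma+\theta},\quad\mathcal R_{vi}=(1-p_i)\mathcal R_{0i}.$$

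A *mixing matrix* is a matrix $C=(c_{ij})$ satisfying the conditions of Busenberg and Castillo-Chavez (1991):

$$c_{ij}\ge0,\qquad\sum_jc_{ij}=1,\qquad\omega_ic_{ij}=\omega_jc_{ji}.\tag{2.1}$$

With $r$ denoting the spectral radius, the effective reproduction number is

$$\mathcal R_v=r\big(\operatorname{diag}(\mathcal R_{v1},\dots,\mathcal R_{vn})\,C\big).$$

The basic reproduction number is the case $p=0$.

Fix $\epsilon\in[0,1)^n$. Our main problem is to find all values of $\mathcal R_v$ that occur for mixing matrices with $c_{ii}\ge\epsilon_i$. Taking $\epsilon=0$ imposes no restriction. We also consider the two optimization problems of Poghotanyan et al.:

**(I)** Find the minimum $\mathcal R_{v\{\min\}}(\eta)$ of $\mathcal R_v$ over $p\in[0,1]^n$ with $\sum_ip_iN_i=\eta$.

**(II)** Find the least number of doses $\eta_*$ for which $\mathcal R_{v\{\min\}}(\eta_*)\le1$.

### 2.1 Notation

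- Inequalities between vectors, and reciprocals of vectors, are taken entrywise. We write $x^\pm=\max\{\pm x,0\}$.
- For weights $w>0$, put $W=\sum_iw_i$. Let $\mathcal M(w)$ be the set of matrices satisfying (2.1) with $w$ in place of $\omega$.
- $\mathcal M_+(w)$ consists of those $G\in\mathcal M(w)$ with no negative eigenvalue, that is, with $(w_ig_{ij})$ positive semi-definite. We call these matrices *assortative*. Both sets are compact and convex and contain the identity $I$.
- $\Psi$ is the convex cone of odd functions $\psi:\mathbb R\to\mathbb R$ whose derivative is positive and locally Lipschitz and satisfies $|\psi''|\le\psi'$ almost everywhere.
- For $\psi\in\Psi$, the function $e^t\psi'(t)$ is nondecreasing and $e^{-t}\psi'(t)$ is nonincreasing. Hence $u\mapsto\psi(-\log u)$ is convex and $u\mapsto\psi(\log u)$ is concave on $(0,\infty)$.
- For $k\in[0,\infty)^n$, put $S_\psi(k)=\sum_iw_i\psi(\log k_i)$, where $\psi(\log0)=\lim_{t\to-\infty}\psi(t)\in[-\infty,0)$.

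When the reserved fractions $\epsilon$ are in use, we set $E=\operatorname{diag}(\epsilon)$ and

$$w_i=(1-\epsilon_i)\omega_i,\qquad \mathcal R_\epsilon=\max_i\epsilon_i\mathcal R_{vi},\qquad k_i(R)=\frac{(1-\epsilon_i)\mathcal R_{vi}}{R-\epsilon_i\mathcal R_{vi}}\quad(R>\mathcal R_\epsilon).\tag{2.2}$$

## 3 Results for arbitrary mixing

Given $w>0$ and $k\ge0$, define for $t\ge0$

$$m_+(t)=\sum_{k_i>e^t}w_i,\qquad m_-(t)=\sum_{k_i<e^{-t}}w_i,\qquad m=m_+-m_-.$$

Let $w_0=\sum_{k_i=0}w_i$. Let $T$ be the largest finite value of $|\log k_i|$, or $0$ if there is none. Then $m=-w_0$ on $[T,\infty)$. The problem

$$-Y'=|Y|+m(t),\qquad Y(t)=-w_0\ \text{ for }t\ge T,\tag{3.1}$$

has a unique continuous, piecewise smooth solution on $[0,\infty)$. We define

$$\Phi_w(k)=Y(0).$$

To compute this number, put $h_i=\min\{k_i,1/k_i\}$ and relabel so that $h_1\le\dots\le h_n\le h_{n+1}:=1$. Let

$$m_j=\sum_{i\le j}w_i\operatorname{sgn}(k_i-1),\qquad\sigma_j=h_j/h_{j+1}\quad(0/0:=0).$$

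Starting from $Y_1=0$, compute for $j=1,\dots,n$

$$
b_j=\begin{cases}m_j+\sigma_j(Y_j-m_j),&Y_j\le0,\\ (Y_j+m_j)/\sigma_j-m_j,&Y_j>0,\end{cases}
\qquad
Y_{j+1}=\begin{cases}\dfrac{m_jb_j}{m_j-|b_j|},&Y_j\le0<b_j\ \text{ or }\ b_j<0<Y_j,\\ b_j,&\text{otherwise.}\end{cases}\tag{3.2}
$$

### 3.1 Statements of the main results

**Theorem 3.1** (Key properties of $\Phi_w$) *Let $w>0$ and $k\ge0$.*

(i) *$\Phi_w(k)=\max\{S_\psi(k):\psi\in\Psi,\ \psi'(0)=1\}$.*

(ii) *$\Phi_w$ is continuous on $[0,\infty)^n$ and strictly increasing in each variable.*

(iii) *$\Phi_w(k)$ is the number $Y_{n+1}$ given by (3.2).*

(iv) *There is a $G\in\mathcal M(w)$ with $r(\operatorname{diag}(k)G)\le1$ if and only if $\Phi_w(k)\le0$.*

**Theorem 3.2** (Exact range of $\mathcal R_v$) *Let $\epsilon\in[0,1)^n$, suppose that some $p_i<1$, and use the notation (2.2). The equation*

$$\Phi_w(k(R))=0\tag{3.3}$$

*has at most one solution $R>\mathcal R_\epsilon$. Let $\underline{\mathcal R}$ be that solution if it exists, and $\mathcal R_\epsilon$ otherwise.*

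(a) *As $C$ ranges over all mixing matrices with $c_{ii}\ge\epsilon_i$, the values of $\mathcal R_v$ fill exactly the interval*

$$\big[\,\underline{\mathcal R},\ \max_i\mathcal R_{vi}\,\big].$$

(b) *Equation (3.3) has a solution if all $p_i<1$. For $\epsilon=0$, it has one if and only if $\sum_{p_i=1}\omega_i<1/2$.*

**Theorem 3.3** (Comparison with other bounds) *Let $\epsilon=0$ and all $p_i<1$. For $\psi\in\Psi$, let $\mathcal R_\psi$ be the unique $R>0$ with*

$$\sum_i\omega_i\,\psi\big(\log(\mathcal R_{vi}/R)\big)=0.$$

(a) *$\underline{\mathcal R}=\max_{\psi\in\Psi}\mathcal R_\psi$.*

(b) *If $|\psi''|<\psi'$ almost everywhere, then $\mathcal R_\psi<\underline{\mathcal R}$ unless the distribution $\sum_i\omega_i\delta_{\log\mathcal R_{vi}}$ is symmetric about a point.*

(c) *$\underline{\mathcal R}<\sum_i\omega_i\mathcal R_{vi}$ unless all $\mathcal R_{vi}$ are equal.*

**Remarks**

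(a) The bounds (1.2) are $\mathcal R_\psi$ for $\psi(t)=t$ and $\psi(t)=\sinh t$. Theorem 3.3(b) applies to both. By Theorem 3.3(c), the lower bound in (1.1) fails for some mixing matrix whenever the positive numbers $\mathcal R_{vi}$ are not all equal.

(b) Bizzotto et al. (2026) consider next-generation matrices with given positive row sums $r_i$ that satisfy detailed balance with respect to given $\pi_i$. This is the case $\epsilon=0$, $\mathcal R_{vi}=r_i$, $\omega_i\propto\pi_ir_i$. Symmetric matrices correspond to equal $\pi_i$.

(c) For $n=2$ in Theorem 3.3, the solution $Y$ at $R=\underline{\mathcal R}$ does not change sign. The maximum is then attained at $\psi'(t)=e^{|t|}$ or $\psi'(t)=e^{-|t|}$, and the resulting quadratic equations give the known two-type formula.

(d) When all $p_i<1$, a minimizer is $C=E+(I-E)G$, with $G$ given by (A.5) for $k=k(\underline{\mathcal R})$. It may be reducible. It is always a limit of positive mixing matrices with $c_{ii}\ge\epsilon_i$, so requiring irreducibility cannot improve the bound.

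## 4 Results for partly assortative mixing and optimal vaccination

### 4.1 Preliminaries

The three lemmas below do not depend on Sect. 3. The first is standard.

**Lemma 4.1** *Let $G\in\mathcal M(w)$ and $k\ge0$. Then $r(\operatorname{diag}(k)G)\le1$ if and only if*

$$\sum_{i,j}w_ig_{ij}y_iy_j\le\sum_{k_i>0}\frac{w_i}{k_i}y_i^2\tag{4.1}$$

*for all real vectors $y$ that vanish wherever $k$ does. If $k>0$, this is also equivalent to the existence of $x>0$ with $k_i(Gx)_i\le x_i$ for all $i$.*

*Proof* Let $\Delta=\operatorname{diag}(\sqrt{k_i/w_i})$. The matrix $\operatorname{diag}(k)G$ has the same eigenvalues as the symmetric nonnegative matrix $\Delta(w_ig_{ij})\Delta$. The first claim is therefore Rayleigh's principle.

If $k>0$, the zero pattern of $\operatorname{diag}(k)G$ is symmetric, so this matrix is a direct sum of irreducible blocks. When its spectral radius is at most $1$, the Perron vectors of the blocks provide $x$. The converse is the Collatz–Wielandt bound. ∎

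**Lemma 4.2** *With the notation (2.2), the mixing matrices with $c_{ii}\ge\epsilon_i$ are the matrices $C=E+(I-E)G$ with $G\in\mathcal M(w)$. Each has $\mathcal R_\epsilon\le\mathcal R_v\le\max_i\mathcal R_{vi}$, and for $R>\mathcal R_\epsilon$,*

$$\mathcal R_v\le R\iff r\big(\operatorname{diag}(k(R))\,G\big)\le1.$$

*Proof* The first claim follows from $\omega_ic_{ij}=\epsilon_i\omega_i\delta_{ij}+w_ig_{ij}$. The spectral radius of a nonnegative matrix lies between its largest diagonal entry and its largest row sum, which gives the second.

For the third, apply Lemma 4.1 to $C$, with weights $\omega$ and the vector $(\mathcal R_{vi}/R)$. Move the terms $\epsilon_i\omega_iy_i^2$ to the right side. Since $R\omega_i/\mathcal R_{vi}-\epsilon_i\omega_i=w_i/k_i(R)$, the result is (4.1) for $G$. ∎

**Lemma 4.3** *Let $G\in\mathcal M(w)$, $x>0$ and $z_i=(Gx)_i/x_i$.*

(a) *$S_\psi(1/z)\le0$ for every $\psi\in\Psi$.*

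(b) *If $G\in\mathcal M_+(w)$, then $\sum_iw_i/z_i\le W$.*

Part (b), and part (a) for $\psi(t)=t$, are inequalities of Friedland and Karlin (1975).

*Proof* (a) The function $\phi(u)=\psi(-\log u)$ is convex, so Jensen's inequality gives

$$\sum_iw_i\phi(z_i)\le\sum_{i,j}w_ig_{ij}\,\phi(x_j/x_i).$$

The right side vanishes, because $w_ig_{ij}$ is symmetric and $\phi(1/u)=-\phi(u)$.

(b) Apply the Cauchy–Schwarz inequality for the form $(w_ig_{ij})$ to $y$ and $(1,\dots,1)$, and then Lemma 4.1 with $k=1/z$:

$$\Big(\sum_iw_iy_i\Big)^2\le W\sum_{i,j}w_ig_{ij}y_iy_j\le W\sum_iw_iz_iy_i^2.$$

Now take $y=1/z$. ∎

We also need a theorem of Fan et al. (1957): *if finitely many real convex functions on a convex set are nowhere simultaneously negative, then some convex combination of them is nonnegative on the whole set.*

### 4.2 Partly assortative mixing

Suppose that a fraction $1-\tau$ of the unreserved contacts is known to be assortative, and that nothing is known about the rest. The possible mixing matrices form the set

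$$\mathcal C(\epsilon,\tau)=\big\{E+(I-E)[(1-\tau)A+\tau B]:\ A\in\mathcal M_+(w),\ B\in\mathcal M(w)\big\}.$$

For $\psi\in\Psi$ and a number $\kappa>0$, define

$$\psi_\tau(\kappa)=\inf\Big\{\tau\,\psi(-\log v)+(1-\tau)\Big(\frac1z-1\Big):\ v,z>0,\ \tau v+(1-\tau)z\le\frac1\kappa\Big\}.$$

In particular, $\psi_0(\kappa)=\kappa-1$ and $\psi_1(\kappa)=\psi(\log\kappa)$.

**Theorem 4.4** (Exact range under partly assortative mixing) *Let $\epsilon\in[0,1)^n$, $\tau\in[0,1]$ and all $p_i<1$. For $R>\mathcal R_\epsilon$, some $C\in\mathcal C(\epsilon,\tau)$ has $\mathcal R_v\le R$ if and only if*

$$\sum_iw_i\,\psi_\tau(k_i(R))\le0\quad\text{for every }\psi\in\Psi.\tag{4.2}$$

*Consequently, the values of $\mathcal R_v$ on $\mathcal C(\epsilon,\tau)$ fill the interval from the infimum of these $R$ to $\max_i\mathcal R_{vi}$.*

*Proof* Write $k=k(R)>0$. Let $V$ be the convex set of pairs of positive vectors $(v,z)$ with $\tau v+(1-\tau)z\le1/k$. The function

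$$L_\psi(v,z)=\tau S_\psi(1/v)+(1-\tau)\sum_iw_i\Big(\frac1{z_i}-1\Big)$$

is convex and continuous on $V$, and it is affine in $\psi$. The sum in (4.2) equals $\inf_VL_\psi$.

*Necessity.* Let $G=(1-\tau)A+\tau B$ give $\mathcal R_v\le R$. By Lemmas 4.1 and 4.2, there is an $x>0$ with $k_i(Gx)_i\le x_i$. Put $v_i=(Bx)_i/x_i$ and $z_i=(Ax)_i/x_i$. Then $(v,z)\in V$, and $L_\psi(v,z)\le0$ by Lemma 4.3.

*Sufficiency.* Assume (4.2). We first find $(v,z)\in V$ such that

$$S_\psi(1/v)\le0\ \text{ for all }\psi\in\Psi,\qquad\sum_iw_i/z_i\le W.\tag{4.3}$$

For $\tau=0$, take $v_i=1$ and $z=1/k$. For $\tau=1$, take $v=1/k$ and $z_i=1$.

Let $0<\tau<1$, and consider the relatively closed sets $\{L_\psi\le\delta\}\subset V$ for $\psi\in\Psi$ and $\delta>0$. Any finitely many of them meet. Otherwise the theorem of Fan et al. would give $\delta>0$ and a convex combination $\bar\psi\in\Psi$ with $L_{\bar\psi}\ge\delta$ on $V$, contrary to (4.2).

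For $\psi(t)=t$ these sets are compact, since $V$ is bounded and $L_\psi\to\infty$ when any coordinate tends to $0$. Hence all the sets have a common point $(v,z)$, and $L_\psi(v,z)\le0$ for every $\psi$. Replacing $\psi$ by $c\psi$, and letting $c\to\infty$ and $c\to0$, gives (4.3).

By (4.3), Theorem 3.1(i), (iv) and Lemma 4.1, there is a $B\in\mathcal M(w)$ with

$$\sum_{i,j}w_ib_{ij}y_iy_j\le\sum_iw_iv_iy_i^2.$$

Let $A\in\mathcal M_+(w)$ have entries $A_{ij}=w_j/W$. By the Cauchy–Schwarz inequality and (4.3),

$$\sum_{i,j}w_iA_{ij}y_iy_j=\frac1W\Big(\sum_iw_iy_i\Big)^2\le\sum_iw_iz_iy_i^2.$$

Thus $G=(1-\tau)A+\tau B$ satisfies (4.1), and $\mathcal R_v\le R$ by Lemma 4.2.

Finally, $\mathcal C(\epsilon,\tau)$ is compact and convex and contains $I$. With the bounds in Lemma 4.2, this gives the last assertion. ∎

**Remark** A mixing matrix satisfying the hypothesis of (1.1) belongs to $\mathcal C(0,0)$. Indeed, $C^{-1}$ has unit row sums and no positive off-diagonal entry, so its eigenvalues, which are real, are at least $1$ by Gershgorin's theorem. For $\epsilon=0$ and $\tau=0$, condition (4.2) reads $R\ge\sum_i\omega_i\mathcal R_{vi}$. Theorem 4.4 therefore contains (1.1), with the case of some $p_i=1$ following by continuity. For $\tau=0$ and general $\epsilon$, the minimizer constructed above is the preferred mixing matrix of Jacquez et al. (1988).

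### 4.3 Upper and lower bounds of optimal solutions

Label the sub-populations so that $a_1\ge\dots\ge a_n$, and let $\eta\in[0,N]$. The allocation that serves the most active first is

$$p_i^\eta=\min\{1,\ (\eta-N_1-\dots-N_{i-1})^+/N_i\}.$$

At most one $p_i^\eta$ lies in $(0,1)$. If one does, divide that sub-population into a fully vaccinated part of size $p_i^\eta N_i$ and an unvaccinated remainder, both with contact rate $a_i$. We call the result the *divided population*.

Let $L(\eta)$ be its value of $\underline{\mathcal R}$ for $\epsilon=0$, with $L(N)=0$. Let $U(\eta)$ be the least $R\ge0$ such that $\sum_iN_i(1-R/\mathcal R_{0i})^+\le\eta$.

**Theorem 4.5** (Problems (I) and (II) for every mixing matrix)

(a) *Every mixing matrix satisfies*

$$L(\eta)\le\mathcal R_{v\{\min\}}(\eta)\le U(\eta).$$

*The upper bound is attained by $C=I$. The lower bound is attained by a mixing matrix of the divided population. No division is needed if $\eta=N_1+\dots+N_j$.*

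(b) *Suppose that all $\mathcal R_{0i}\ge1$. Then every mixing matrix has $\eta_*\ge\underline\eta$, where $\underline\eta$ is the unique solution of*

$$\sum_iN_i\,p_i^{\eta}\,(2\mathcal R_{0i}-1)=\sum_iN_i(\mathcal R_{0i}-1).\tag{4.4}$$

*Equality holds for a mixing matrix of the population divided at $\underline\eta$.*

*Proof* (a) The allocation $p_i=(1-U(\eta)/\mathcal R_{0i})^+$ uses $\eta$ doses and makes every $\mathcal R_{vi}\le U(\eta)$. This gives the upper bound. For $C=I$, the inequality $\mathcal R_v\le R$ forces $p_i\ge(1-R/\mathcal R_{0i})^+$ for all $i$, so the bound is attained.

For the lower bound, let $p$ use $\eta$ doses and let $R>\mathcal R_v$. Fix $\psi\in\Psi$, and write $\chi(u)=\psi(\log u)$ and $\kappa_i=\mathcal R_{0i}/R$. By Theorem 3.1,

$$\sum_i\omega_i\chi\big((1-p_i)\kappa_i\big)\le0.$$

We claim that

$$\sum_i\omega_i\big[(1-p_i^\eta)\chi(\kappa_i)+p_i^\eta\chi(0)\big]\le0,\tag{4.5}$$

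where terms of zero weight are omitted. This is immediate if $\eta=0$ or $\chi(0)=-\infty$. Otherwise, concavity of $\chi$ gives

$$0\ge\sum_i\omega_i\chi(\kappa_i)-\sum_iN_ip_i\,\frac{a_i[\chi(\kappa_i)-\chi(0)]}{\sum_ja_jN_j}.$$

The coefficient of $N_ip_i$ is nonincreasing in $i$. Among allocations of $\eta$ doses, the last sum is therefore largest at $p^\eta$, which proves (4.5).

The left side of (4.5) is $S_\psi$ for the divided population. Theorems 3.1(i) and 3.2 now give $L(\eta)\le R$, and the lower bound follows.

By Theorem 3.2, some mixing matrix of the divided population has $\mathcal R_v=L(\eta)$ under its all-or-nothing allocation. The lower bound also applies to that population, with the same $L(\eta)$, so this allocation is optimal.

(b) By (a), it suffices to show that $L(\eta)\le1$ exactly when $\eta\ge\underline\eta$. At $R=1$, every $k_i$ of the divided population is either $0$ or at least $1$. Thus $m$ is nonincreasing, and so is its weighted average

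$$J(t)=\int_t^\infty e^{t-s}m(s)\,ds.$$

Now $J(0)=S_\psi(k)$ for $\psi'(t)=e^{-|t|}$, so $J(0)>0$ implies $\Phi_w(k)>0$. If $J(0)\le0$, then $J\le0$ everywhere. In that case $J$ solves (3.1), and $\Phi_w(k)=J(0)\le0$. Hence $L(\eta)\le1$ if and only if

$$J(0)=\sum_i\omega_i\Big[(1-p_i^\eta)\Big(1-\frac1{\mathcal R_{0i}}\Big)-p_i^\eta\Big]\le0.$$

Since $\omega_i\propto N_i\mathcal R_{0i}$, this says that the left side of (4.4) is at least the right side. The left side increases continuously and strictly from $0$ and exceeds the right side at $\eta=N$. This proves the claim. ∎

### 4.4 Examples

Both examples have $\epsilon=0$. Since $\Phi_w$ is homogeneous in $w$, we run (3.2) with integer weights.

*Example 1.* Take three sub-populations of equal size with $\mathcal R_{0i}=12$ and $p=(11/12,\,1/4,\,0)$, so that $(\mathcal R_{vi})=(1,9,12)$. At $R=6$, with unit weights, the recursion gives $0,-\frac23,-\frac12,0$. The exact range of $\mathcal R_v$ is therefore $[6,12]$. A minimizer is

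$$C=\frac15\begin{pmatrix}0&2&3\\2&3&0\\3&0&2\end{pmatrix},$$

for which the next-generation matrix has Perron vector $(1,6,6)^T$.

The bounds (1.2) give only $4.76$ and $4.29$, while the proportionate value is $7.33$. Pairing the highest $\mathcal R_{vi}$ with the lowest, and leaving the middle group isolated, gives $9$. The most obvious disassortative pattern is thus far from minimal.

*Example 2.* Let $\omega=(1,2,2)/5$ and $(\mathcal R_{vi})=(12,1,4)$. At $R=3$, with weights $(1,2,2)$, the recursion gives $0,\frac13,-\frac13,0$, so $\underline{\mathcal R}=3$. Here $Y$ changes sign, and neither of the two functions $\psi$ that suffice for $n=2$ is optimal.

## 5 Discussion

The lower bound of Poghotanyan et al. (2018) expresses assortativity. Once that assumption is dropped, the arithmetic mean must be replaced by $\underline{\mathcal R}$. No better bound can be deduced from the contact shares, the sub-population reproduction numbers and the reserved fractions. Where assortativity is known to hold, Theorem 4.4 recovers the stronger bound (1.1).

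The difference matters for vaccination. If all sub-populations have the same $\mathcal R_{0i}=\mathcal R_0\ge1$, Theorem 4.5 gives

$$\frac{\mathcal R_0-1}{2\mathcal R_0-1}\le\frac{\eta_*}{N}\le\frac{\mathcal R_0-1}{\mathcal R_0}.$$

For the mixing matrices considered by Poghotanyan et al., their Theorem 4.7 shows that the upper value is always taken. For general mixing, the critical coverage can be little more than half of it.

Two limitations remain. For $0<\tau<1$, Theorem 4.4 is exact but variational, and we have no analogue of the recursion (3.2). Also, the lower bounds of Theorem 4.5 need not be attained if no sub-population may be divided.

## A Appendix

### A.1 Proof of Theorem 3.1(i)–(iii)

(i) Let $\psi\in\Psi$ with $\psi'(0)=1$. Since $\psi$ is odd,

$$S_\psi(k)=\int_0^\infty m\,\psi'\,dt.$$

By (3.1), $(\psi'Y)'=\psi''Y-\psi'|Y|-\psi'm$ almost everywhere. Integrating over $[0,T]$ gives

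$$\Phi_w(k)-S_\psi(k)=\int_0^T\big(\psi'|Y|-\psi''Y\big)\,dt+w_0\Big(\int_T^\infty\psi'\,dt-\psi'(T)\Big),\tag{A.1}$$

where the last term is absent if $w_0=0$. The first term is nonnegative because $|\psi''|\le\psi'$. The second is nonnegative because $\psi'(t)\ge\psi'(T)e^{T-t}$ for $t\ge T$. Both vanish for the element of $\Psi$ with

$$\psi'(t)=\exp\int_0^{|t|}\operatorname{sgn}Y(s)\,ds.$$

(ii) Let $k'\ge k$ with $k'\ne k$, and let $\psi$ attain the maximum for $k$. Then

$$\Phi_w(k')\ge S_\psi(k')>S_\psi(k)=\Phi_w(k).$$

For continuity, note first that

$$m\le0\ \text{ on }[t_0,\infty)\quad\Longrightarrow\quad Y(t)=\int_t^\infty e^{t-s}m(s)\,ds\ \text{ on }[t_0,\infty),\tag{A.2}$$

because the integral is then nonpositive and solves (3.1).

Let $k^{(l)}\to k$ and fix $t_0>T$. The corresponding functions $m^{(l)}$ converge to $m$ boundedly and almost everywhere. For large $l$ they are nonpositive on $[t_0,\infty)$. By (A.2), $Y^{(l)}(t_0)\to Y(t_0)$. Gronwall's inequality on $[0,t_0]$ then gives $Y^{(l)}(0)\to Y(0)$.

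(iii) The steps of (3.2) with $h_j=0$ give $Y_{j+1}=m_j$, so they end at $-w_0=Y(T)$. If there are no such steps, then $Y_1=0=Y(T)$.

Each later step moves $t$ down from $-\log h_j$ to $-\log h_{j+1}$, across an interval on which $m=m_j$. Let $s$ be the distance moved, so that $e^{-s}=\sigma_j$ at the end of the step. Until its sign changes, the solution is

$$m_j+e^{-s}(Y_j-m_j)\quad\text{if }Y_j\le0,\qquad e^s(Y_j+m_j)-m_j\quad\text{if }Y_j>0.$$

Without a change of sign, it ends at $b_j$.

An upward crossing occurs at $e^{-s_0}=m_j/(m_j-Y_j)$. The solution continues as $m_j(e^{s-s_0}-1)$ and ends at $m_jb_j/(m_j-b_j)$.

A downward crossing occurs at $e^{s_0}=m_j/(Y_j+m_j)$. The solution continues as $m_j(1-e^{s_0-s})$ and ends at $m_jb_j/(m_j+b_j)$. These values agree with (3.2). ∎

### A.2 Construction of a minimizing matrix

We use the finite case of the martingale coupling theorem (Blackwell 1953; Strassen 1965): *if finitely supported positive measures $\mu$ and $\nu$ on the line satisfy $\int f\,d\mu\le\int f\,d\nu$ for all convex $f$, then they have a coupling under which the conditional mean of the second coordinate, given the first, equals the first.*

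The final step below weights the two ends of each contact reciprocally. This is a familiar way to bound a spectral radius; compare Lu and Man (2016).

**Proposition A.1** *If $k>0$ and $\Phi_w(k)=0$, then some $G\in\mathcal M(w)$ has $r(\operatorname{diag}(k)G)\le1$.*

*Proof* Here $Y(0)=0$, and $Y=0$ on $[T,\infty)$.

*Step 1: a symmetric measure.* On an interval where $m$ is constant, $Y$ solves an autonomous Lipschitz equation, so it is constant or strictly monotone. Hence there are points $0=t_0<t_1<\dots<t_l$ such that $m_+$, $m_-$ and $\operatorname{sgn}Y$ are constant between consecutive points and beyond $t_l$. On these intervals put

$$M=\begin{cases}m_+,&Y\ge0,\\ m_-,&Y<0,\end{cases}$$

and extend $M$ by right-continuity. On intervals where $Y=0$, equation (3.1) gives $m_+=m_-$.

We claim that $M$ is nonincreasing. If $Y(t_j)\ne0$, then $M$ agrees on both sides of $t_j$ with the same one of the nonincreasing functions $m_\pm$.

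Suppose that $Y(t_j)=0$. By (3.1), $\operatorname{sgn}Y=-\operatorname{sgn}m$ just to the right of $t_j$, so $M=\min\{m_+,m_-\}$ there. Just to the left, $\operatorname{sgn}Y=\operatorname{sgn}m$, so $M=\max\{m_+,m_-\}$ there. Thus $M$ does not jump up at $t_j$, and the claim follows.

The same observation at $t_0=0$ gives

$$M(0)=\min\{m_+(0),m_-(0)\}\le W/2.$$

Also $M=0$ for large $t$. There is therefore a finitely supported, symmetric, positive measure $\nu$ on $\mathbb R$, of mass $W$, with

$$\nu\big((t,\infty)\big)=\nu\big((-\infty,-t)\big)=M(t),\qquad t\ge0.$$

*Step 2: convex order.* Let $\mu=\sum_iw_i\delta_{\log k_i}$. Let $f$ be smooth and convex on $(0,\infty)$, and put $\zeta(t)=f(e^{-t})$. Then $\zeta''+\zeta'=e^{-2t}f''(e^{-t})\ge0$.

Writing the integrals in terms of the tails of the two measures gives

$$\int\zeta\,d\nu-\int\zeta\,d\mu=\int_0^\infty\big[(M-m_+)(t)\,\zeta'(t)+(m_--M)(t)\,\zeta'(-t)\big]dt.$$

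By (3.1) and the definition of $M$, almost everywhere

$$M-m_+=Y^--(Y^-)',\qquad m_--M=Y^++(Y^+)'.$$

Both $Y^+$ and $Y^-$ vanish at $0$ and for large $t$. Integration by parts therefore yields

$$\int\zeta\,d\nu-\int\zeta\,d\mu=\int_0^\infty\big[Y^-(t)\,(\zeta''+\zeta')(t)+Y^+(t)\,(\zeta''+\zeta')(-t)\big]dt\ge0.\tag{A.3}$$

By approximation, $\int\zeta\,d\mu\le\int\zeta\,d\nu$ for every convex $f$.

*Step 3: the matrix.* Let $s$ range over the support of $\nu$, and write $\nu_s=\nu(\{s\})$. Apply the coupling theorem to the images of $\mu$ and $\nu$ under $s\mapsto e^{-s}$. If several $k_i$ coincide, share their atom in proportion to the $w_i$. We obtain numbers $\xi_{i,s}\ge0$ with

$$\sum_s\xi_{i,s}=w_i,\qquad\sum_i\xi_{i,s}=\nu_s,\qquad\sum_s\xi_{i,s}e^{-s}=\frac{w_i}{k_i}.\tag{A.4}$$

Define

$$g_{ij}=\frac1{w_i}\sum_s\frac{\xi_{i,s}\,\xi_{j,-s}}{\nu_s}.\tag{A.5}$$

Since $\nu_s=\nu_{-s}$, the matrix $(w_ig_{ij})$ is symmetric, and its row sums are $w_i$. Thus $G\in\mathcal M(w)$.

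Finally, the inequality $2y_iy_j\le e^{-s}y_i^2+e^sy_j^2$ and (A.4) give

$$\sum_{i,j}w_ig_{ij}y_iy_j\le\frac12\sum_{i,s}\xi_{i,s}e^{-s}y_i^2+\frac12\sum_{j,s}\xi_{j,-s}e^{s}y_j^2=\sum_i\frac{w_i}{k_i}y_i^2.$$

Lemma 4.1 completes the proof. ∎

### A.3 Proof of Theorem 3.1(iv)

Put $r_*(k)=\min_{G\in\mathcal M(w)}r(\operatorname{diag}(k)G)$. This function is continuous, nondecreasing and homogeneous of degree one. We must show that $r_*(k)\le1$ if and only if $\Phi_w(k)\le0$.

First let $k>0$. If $r_*(k)\le1$, Lemma 4.1 gives $G$ and $x>0$ with $k_i\le x_i/(Gx)_i$. By Lemma 4.3(a), $S_\psi(k)\le0$ for all $\psi\in\Psi$. Hence $\Phi_w(k)\le0$ by (i).

Conversely, let $\Phi_w(k)\le0$. Since $\Phi_w(ck)\ge\sum_iw_i\log(ck_i)\to\infty$ as $c\to\infty$, there is a $c\ge1$ with $\Phi_w(ck)=0$. Proposition A.1 gives $r_*(k)\le r_*(ck)\le1$.

Now let $k\ge0$. The case $k=0$ is trivial, so assume $k\ne0$. Fix $0<c<1$ and put $k^\delta=ck+\delta(1,\dots,1)$.

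If $r_*(k)\le1$, then $r_*(k^\delta)<1$ for small $\delta>0$, and so $\Phi_w(k^\delta)\le0$. If $\Phi_w(k)\le0$, then (ii) gives $\Phi_w(k^\delta)<0$ for small $\delta>0$, and so $r_*(k^\delta)\le1$. In both cases, let $\delta\to0$ and then $c\to1$. ∎

### A.4 Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2* By Theorem 3.1(ii), $\Phi_w(k(R))$ is continuous and strictly decreasing for $R>\mathcal R_\epsilon$. It is nonpositive at $R=\max_i\mathcal R_{vi}$, where all $k_i\le1$. Thus (3.3) has at most one solution, and for $R>\mathcal R_\epsilon$,

$$\Phi_w(k(R))\le0\iff R\ge\underline{\mathcal R}.$$

(a) By Lemma 4.2 and Theorem 3.1(iv), the left condition holds exactly when some mixing matrix with $c_{ii}\ge\epsilon_i$ has $\mathcal R_v\le R$. These matrices form a compact convex set on which $\mathcal R_v\ge\mathcal R_\epsilon$. Hence the minimum of $\mathcal R_v$ is $\underline{\mathcal R}$. The maximum is $\max_i\mathcal R_{vi}$, attained at $C=I$. All intermediate values occur by continuity.

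(b) Suppose that all $p_i<1$. As $R$ decreases to $\mathcal R_\epsilon$, all $k_i(R)$ increase and at least one tends to infinity. Therefore

$$\Phi_w(k(R))\ge\sum_iw_i\log k_i(R)\to\infty,$$

and (3.3) has a solution.

Now let $\epsilon=0$, so that $W=1$ and $w_0=\sum_{p_i=1}\omega_i$. If $w_0\ge1/2$, then $m\le0$ everywhere, and (A.2) gives $\Phi_w(k(R))<0$ for all $R$. If $w_0<1/2$, take $\psi'(t)=e^{-|t|}$. Then $S_\psi(k(R))\to1-2w_0>0$ as $R\to0$, so a solution exists. ∎

*Proof of Theorem 3.3* We may normalize $\psi'(0)=1$.

(a) At $R=\underline{\mathcal R}$, Theorem 3.1(i) gives $S_\psi(k(R))\le0$ for all $\psi$, with equality for some $\psi$. Each $S_\psi(k(R))$ is strictly decreasing in $R$, and the claim follows.

(b) If $\mathcal R_\psi=\underline{\mathcal R}$, the integral in (A.1) vanishes at $k=k(\underline{\mathcal R})$. Since $|\psi''|<\psi'$, this forces $Y\equiv0$, and hence $m_+=m_-$. The distribution is then symmetric about $\log\underline{\mathcal R}$.

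(c) Let $R=\sum_i\omega_i\mathcal R_{vi}$ and $k=k(R)$, and let $\psi$ attain the maximum in Theorem 3.1(i). By concavity, $\psi(\log u)\le u-1$. Therefore

$$\Phi_w(k)\le\sum_i\omega_i(k_i-1)=0.$$

Equality would force $\psi(\log u)=u-1$ on $[\min_ik_i,\max_ik_i]$. Unless all $\mathcal R_{vi}$ are equal, this interval contains $1$ in its interior. Then $\psi(t)=e^t-1$ near $0$, which is impossible for an odd function. Thus $\Phi_w(k)<0$, and $\underline{\mathcal R}<R$. ∎

## References

Ben-Shimon S, Eisner I, Hoory S (2026) A new lower bound on the spectral radius of graphs with prescribed average degree. arXiv:2607.17895

Bizzotto A, Ball F, Britton T (2026) Bounds on $R_0$ and final epidemic size when the next-generation matrix $M$ is only partially known. arXiv:2602.23885

Blackwell D (1953) Equivalent comparisons of experiments. Ann Math Stat 24:265–272

Busenberg S, Castillo-Chavez C (1991) A general solution of the problem of mixing of subpopulations and its application to risk- and age-structured epidemic models for the spread of AIDS. IMA J Math Appl Med Biol 8:1–29

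Cairns AJG (1989) Epidemics in heterogeneous populations: aspects of optimal vaccination policies. IMA J Math Appl Med Biol 6:137–159

Delmas J-F, Dronnier D, Zitt P-A (2021) Effective reproduction number: convexity, invariance and cordons sanitaires. arXiv:2110.12693

Fan K, Glicksberg I, Hoffman AJ (1957) Systems of inequalities involving convex functions. Proc Am Math Soc 8:617–622

Friedland S, Karlin S (1975) Some inequalities for the spectral radius of non-negative matrices and applications. Duke Math J 42:459–490

Hofmeister M (1988) Spectral radius and degree sequence. Math Nachr 139:37–44

Jacquez JA, Simon CP, Koopman J, Sattenspiel L, Perry T (1988) Modeling and analyzing HIV transmission: the effect of contact patterns. Math Biosci 92:119–199

Lu L, Man S (2016) Connected hypergraphs with small spectral radius. Linear Algebra Appl 509:206–227

Poghotanyan G, Feng Z, Glasser JW, Hill AN (2018) Constrained minimization problems for the reproduction number in meta-population models. J Math Biol 77:1795–1831

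Strassen V (1965) The existence of probability measures with given marginals. Ann Math Stat 36:423–439
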